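# Achievable Rate Regions of Secret Key Sharing from One Entropy Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The three-user source model of Salimi, Salmasizadeh and Aref is revisited. The users observe i.i.d. correlated sources over finite alphabets and make a single one-way use of a public channel of unlimited capacity. Users 1 and 2 each need a key that is shared with user 3 and hidden from the other. We give a short, self-contained proof of the main theorem for this model, the inner bound of the forward key capacity region. Reliability, secrecy and uniformity all follow from one lower bound on the entropy of random bin indices, which is proved in a few lines from Jensen's inequality. No typical sequences are used and no coding theorem is assumed. The proof covers the whole inner bound, and it makes the error probability and the unnormalized leakage exponentially small. The backward inner bound follows in the same way. The outer bounds are not reproved.

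**Keywords**—Information theoretic security, secret key sharing, source model, random binning, strong secrecy.

## I. INTRODUCTION

A base station in a wireless network may need a separate key with each of its users, and the users need not trust one another. If the terminals observe correlated sources, they can derive these keys by public discussion. However, each user's own observations then help it to learn the other's key. Salimi, Salmasizadeh and Aref [9] studied this problem for two users and a base station. Their main theorem [9, Theorem 1] gives achievable key rates when the users speak to the base station. A companion result [9, Theorem 3] treats the opposite direction.

The study of information theoretic security goes back to Shannon [10] and to the wiretap channels of Wyner [14] and Csiszár and Körner [5]. Key agreement from correlated sources is due to Maurer [8] and to Ahlswede and Csiszár [1]. Achievability proofs in this area usually have two parts. Reliability comes from the Slepian–Wolf theorem [11], commonly proved by random binning [4], and secrecy comes from a further argument. In [9], typical sequences carry three indices, two additional codebooks cover the auxiliary sequences, and secrecy is derived from an equivocation lemma and a hypothetical decoder at the wiretapper.

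General tools now allow shorter proofs. The shortest that we know combine the Slepian–Wolf theorem either with privacy amplification [2], [6] or with the output statistics theorem of Yassaee, Aref and Gohari [15]. Each of these routes still rests on two binning theorems with separate proofs. The second also needs a passage from total variation distance to mutual information.

In this paper, one lemma replaces both binning theorems. It bounds the entropy of the bin indices from below by the smallest of several terms. When the smallest term is the entropy of the sources, the indices determine the sources, which is reliability. When it is the total length of the indices, the indices are uniform given the wiretapper's observation, which is secrecy. The proof of the lemma is about as long as that of privacy amplification alone. The separate Slepian–Wolf analysis and its error events disappear, and no smoothing, time sharing or Fourier–Motzkin elimination is needed.

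The ingredients have clear precedents. Binning an i.i.d. sequence into a public index and a key is the standard protocol; see [1], [15]. The closest estimate is that of Hayashi [6, Theorem 1]. It is the one-source secrecy case of our lemma, and we take from it the method of bounding a logarithm by a small power. Tan and Hayashi [12] studied the uncertainty that remains about one source after hashing. Jensen's inequality is used in place of packing lemmas in [16]. Expanding a collision probability over subsets of the sources is familiar from distributed leftover hash lemmas [3], [13]. The minimum in our lemma is the polymatroid convolution that Matúš [7] showed to preserve limits of entropy functions. Our contribution is to carry out Hayashi's estimate for several sources, around whichever term is dominant, and to deduce the inner bounds of [9] from this one computation.

Section II recalls the model, Section III states the theorems, and Section IV gives two special cases. The proofs are in Section V and the conclusions in Section VI. The lemma is stated and proved in the Appendix. Logarithms are natural, and $X^N$ denotes $N$ i.i.d. copies of $X$. We write $\eta_N$ for any bound of the form $Ce^{-\gamma N}$, where $C,\gamma>0$ do not depend on $N$ but may change between occurrences.

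## II. THE SOURCE MODEL

Let $X_1,X_2,X_3$ be jointly distributed on finite sets. User $i$ observes $X_i^N$. A strategy has the following steps.

*Step 0*) User $i$ draws a private random variable $M_i$. These variables are independent of each other and of the sources.

*Step 1*) User $i$ publishes a function $F_i$ of $(M_i,X_i^N)$, with no limit on its length. In the *forward* key strategy $F_3$ is constant. In the *backward* key strategy $F_1$ and $F_2$ are constant.

Each user then computes keys from its source, its private variable and the public messages. User 1 obtains $K\in\mathcal K$, user 2 obtains $L\in\mathcal L$, and user 3 obtains $(\hat K,\hat L)\in\mathcal K\times\mathcal L$, where $\mathcal K$ and $\mathcal L$ are finite.

***Definition 1*** ([9]): The pair $(R_1,R_2)$ is *achievable* if, for every $\varepsilon>0$ and all large $N$, some strategy satisfies

$$\Pr\{K\ne\hat K\}<\varepsilon,\qquad \Pr\{L\ne\hat L\}<\varepsilon, \tag{1}$$

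$$I(K;M_2,X_2^N,F_1,F_3)<N\varepsilon,\qquad I(L;M_1,X_1^N,F_2,F_3)<N\varepsilon, \tag{2}$$

$$H(K)>N(R_1-\varepsilon),\qquad H(L)>N(R_2-\varepsilon), \tag{3}$$

$$\log|\mathcal K|<H(K)+N\varepsilon,\qquad \log|\mathcal L|<H(L)+N\varepsilon. \tag{4}$$

***Definition 2***: The pair $(R_1,R_2)$ is *exponentially achievable* if, for every $\varepsilon>0$, there is a sequence of strategies with $\log|\mathcal K|\ge N(R_1-\varepsilon)$ and $\log|\mathcal L|\ge N(R_2-\varepsilon)$ for which both probabilities in (1) and both quantities

$$\Delta_1=\log|\mathcal K|-H(K|M_2,X_2^N,F_1,F_3),\qquad \Delta_2=\log|\mathcal L|-H(L|M_1,X_1^N,F_2,F_3)$$

are at most $\eta_N$. The constants in $\eta_N$ may depend on $\varepsilon$.

The quantity $\Delta_1$ is the sum of two nonnegative terms, namely $\log|\mathcal K|-H(K)$ and the first leakage in (2). The same holds for $\Delta_2$. Hence an exponentially achievable pair is achievable.

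## III. SECRET KEY RATE REGIONS

The two statements below are Theorems 1 and 3 of [9], with the same regions and with exponential achievability in place of achievability.

***Theorem 1 (inner bound of the forward key capacity region)***: Let $U,V,S,T$ take values in finite sets, with joint distribution

$$p(u|s)\,p(v|t)\,p(s|x_1)\,p(t|x_2)\,p(x_1,x_2,x_3).$$

Forward key strategies exponentially achieve every pair $R_1,R_2\ge0$ such that

$$
\begin{aligned}
R_1&\le I(S;X_3|T,U)-I(S;X_2|T,U),\\
R_2&\le I(T;X_3|S,V)-I(T;X_1|S,V),\\
R_1+R_2&\le I(S,T;X_3|U,V)-I(S;X_2|T,U)-I(T;X_1|S,V)-I(S;T|U,V).
\end{aligned}
$$

Section V.A contains the proof. Intuitively, once $U^N$ is public, user 1 can extract from $S^N$ about $H(S|X_2,U)$ nats per symbol that look uniform to user 2. It keeps $R_1$ of them as its key and publishes the rest. User 2 does likewise with $T^N$. The three inequalities say that the published parts are long enough for user 3 to recover both sequences.

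***Theorem 2 (inner bound of the backward key capacity region)***: Let $U,S,T$ take values in finite sets, with joint distribution

$$p(u|s,t)\,p(s,t|x_3)\,p(x_1,x_2,x_3).$$

Backward key strategies exponentially achieve every pair $R_1,R_2\ge0$ such that

$$
\begin{aligned}
R_1&\le I(S;X_1|U)-I(S;X_2,T|U),\\
R_2&\le I(T;X_2|U)-I(T;X_1,S|U).
\end{aligned}
$$

Section V.B contains the proof.

## IV. SPECIAL CASES

Every pair achievable by forward strategies satisfies $R_1\le I(X_1;X_3|X_2)$ and $R_2\le I(X_2;X_3|X_1)$; see [1] and [9, Theorem 2]. This outer bound is used only in the present section. In the following cases from [9], Theorem 1 meets it, so the whole forward capacity region is exponentially achievable.

***Case 1***: Suppose that $X_1-X_2-X_3$ is a Markov chain. The outer bound forces $R_1=0$. The choice $S=U=X_1$, $T=X_2$ with $V$ constant gives $R_2=I(X_2;X_3|X_1)$.

***Case 2***: Suppose that $X_1-X_3-X_2$ is a Markov chain. Take $S=X_1$ and $T=X_2$ with $U,V$ constant. The first two bounds of Theorem 1 coincide with the outer bound. The third is their sum minus $I(X_1;X_2|X_3)$, and this last term is zero.

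## V. PROOFS

Entropies and error probabilities are computed for fixed codebooks, and $\mathbb E_\phi$ denotes the average over the codebooks. The only binning result used is Lemma 1 of the Appendix.

### A. PROOF OF THEOREM 1

Put

$$Y=(X_3,U,V),\quad Z_1=(X_2,U),\quad Z_2=(X_1,V),\quad h_1=H(S|Z_1),\quad h_2=H(T|Z_2).$$

Given $T$, the variable $V$ is independent of all the others. Given $X_2$, the variable $T$ is independent of $(S,U)$. Therefore

$$I(S;X_2|T,U)=H(S|T,U,V)-h_1,\qquad I(S;X_3|T,U)=H(S|T,U,V)-H(S|T,Y),$$

and the same identities hold with the users exchanged. The chain rule also gives

$$I(S,T;X_3|U,V)-I(S;T|U,V)=H(S|T,U,V)+H(T|S,U,V)-H(S,T|Y).$$

After substitution, the three hypotheses read

$$h_1-R_1\ge H(S|T,Y),\quad h_2-R_2\ge H(T|S,Y),\quad (h_1-R_1)+(h_2-R_2)\ge H(S,T|Y). \tag{5}$$

**Construction of the Codebooks**

Given $\varepsilon>0$, let $\delta=\varepsilon/2$. Define the key rates and the public rates by

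$$\tilde R_i=\max\{R_i-2\delta,\,0\},\qquad R_i'=h_i-R_i+\delta>0,\qquad i=1,2. \tag{6}$$

Let $\mathcal K,\mathcal K',\mathcal L,\mathcal L'$ have sizes $\lceil e^{N\tilde R_1}\rceil,\lceil e^{NR_1'}\rceil,\lceil e^{N\tilde R_2}\rceil,\lceil e^{NR_2'}\rceil$, respectively. The key sets are then as large as Definition 2 requires. Give every sequence $s^N$ a uniform label in $\mathcal K\times\mathcal K'$ and every sequence $t^N$ a uniform label in $\mathcal L\times\mathcal L'$, all independently.

**Encoding**

Using $M_1$, user 1 passes $X_1^N$ through the memoryless channel $p(s|x_1)p(u|s)$ and obtains $(S^N,U^N)$. If $(K,K')$ is the label of $S^N$, it keeps $K$ and publishes $F_1=(K',U^N)$. In the same way, user 2 obtains $(T^N,V^N)$, keeps $L$ and publishes $F_2=(L',V^N)$. The sources and the auxiliary sequences are jointly i.i.d. with the distribution in the theorem.

**Decoding and Error Probability Analysis**

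User 3 finds a most probable value of $(S^N,T^N)$ given $(K',L',Y^N)$ and reads $(\hat K,\hat L)$ from its labels. Every distribution $p$ satisfies $1-\max p\le-\log\max p\le H(p)$. Averaging this over the posterior distributions shows that both error probabilities are at most

$$\Delta_0=H(S^N,T^N|K',L',Y^N)=NH(S,T|Y)-H(K',L'|Y^N).$$

Apply Lemma 1 to the two sources $S,T$, with labels $K',L'$ and $W=Y$. The four values of $c$ are

$$H(S,T|Y),\qquad H(T|Y)+R_1',\qquad H(S|Y)+R_2',\qquad R_1'+R_2'.$$

By (5) and (6), the first is smaller than each of the others by at least $\delta$. Hence $\mathbb E_\phi\Delta_0\le\eta_N$.

**Analysis of Security Conditions**

If $\tilde R_1=0$, then $|\mathcal K|=1$ and $\Delta_1=0$. Otherwise, apply Lemma 1 to the single source $S$, with label $(K,K')$ and $W=Z_1$. The two values of $c$ are $h_1$ and $\tilde R_1+R_1'=h_1-\delta$. Thus

$$
\begin{aligned}
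\mathbb E_\phi\Delta_1
&\overset{(a)}{=}\log|\mathcal K|-\mathbb E_\phi H(K|K',Z_1^N)\\
&\overset{(b)}{\le}\log|\mathcal K|+\log|\mathcal K'|-\mathbb E_\phi H(K,K'|Z_1^N)\overset{(c)}{\le}\eta_N.
\end{aligned}
\tag{7}
$$

Here (a) holds because $M_2$ is independent of $(K,F_1,X_2^N)$. Step (b) uses the chain rule and $H(K'|Z_1^N)\le\log|\mathcal K'|$. Step (c) is Lemma 1, with the rounding absorbed by $\log\lceil e^x\rceil\le x+e^{-x}$. By symmetry, $\mathbb E_\phi\Delta_2\le\eta_N$.

For each $N$, some choice of the codebooks therefore has $\Delta_0+\Delta_1+\Delta_2\le\eta_N$. All three terms are nonnegative, so these codebooks satisfy Definition 2. ∎

### B. PROOF OF THEOREM 2

**Construction of the Codebooks and Encoding**

Now put $Z_1=(X_2,T,U)$ and $Z_2=(X_1,S,U)$, and again $h_1=H(S|Z_1)$ and $h_2=H(T|Z_2)$. The hypotheses read

$$h_1-R_1\ge H(S|X_1,U),\qquad h_2-R_2\ge H(T|X_2,U).$$

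Construct the codebooks as before, with the rates (6). User 3 passes $X_3^N$ through $p(s,t|x_3)p(u|s,t)$ to obtain $(S^N,T^N,U^N)$. Let $(\hat K,K')$ and $(\hat L,L')$ be the labels of $S^N$ and $T^N$. User 3 publishes $F_3=(K',L',U^N)$. The variables $M_1,M_2$ are constant.

**Decoding and Error Probability Analysis**

User 1 finds a most probable $S^N$ given $(K',X_1^N,U^N)$ and reads $K$ from its label. As above,

$$\Pr\{K\ne\hat K\}\le NH(S|X_1,U)-H(K'|X_1^N,U^N).$$

Since $R_1'>H(S|X_1,U)$, Lemma 1 with one source bounds the average of the right side by $\eta_N$. User 2 is treated symmetrically.

**Analysis of Security Conditions**

Let $\hat\Delta_1=\log|\mathcal K|-H(\hat K|K',Z_1^N)$, and define $\hat\Delta_2$ symmetrically. Each $\hat\Delta_i$ is zero if $\tilde R_i=0$. Otherwise its average is at most $\eta_N$, by steps (b) and (c) of (7). Fix codebooks for which $\hat\Delta_1$, $\hat\Delta_2$ and the two error probabilities have sum at most $\eta_N$.

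Since $L'$ is a function of $T^N$, the pair $(X_2^N,F_3)$ is a function of $(K',Z_1^N)$. Hence

$$\Delta_1\le\log|\mathcal K|-H(K|K',Z_1^N)\le\hat\Delta_1+H(\hat K|K)\le\eta_N.$$

The last step uses Fano's inequality, with $\Pr\{K\neq\hat K\}\le\eta_N$ and $\log|\mathcal K|=O(N)$. The same bound holds for $\Delta_2$. ∎

## VI. CONCLUSIONS

The forward and backward inner bounds of [9] were derived from one estimate of the entropy of random bin indices, with exponentially small error probability and leakage. The schemes use the unlimited capacity of the public channel, since some auxiliary sequences are sent uncompressed. We have not tried to minimize the public rate or to optimize the exponents. The gap between the inner and outer bounds of [9] is unchanged.

## APPENDIX

### LEMMA 1

Let $A_1,\dots,A_m,W$ be jointly distributed on finite sets, and let $\alpha_1,\dots,\alpha_m\ge0$. For each $i$, let $\phi_i$ give every length-$N$ sequence over the alphabet of $A_i$ a uniform label from a finite set with at least $e^{N\alpha_i}$ elements. All labels are independent of each other and of the sources. For $J\subseteq\{1,\dots,m\}$, write $A_J=(A_i)_{i\in J}$ and

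$$c(J)=H(A_J|W)+\sum_{i\notin J}\alpha_i .$$

If $c$ has a unique minimizer $J_0$, then

$$\mathbb E_\phi\,H\big(\phi_1(A_1^N),\dots,\phi_m(A_m^N)\,\big|\,W^N\big)\ \ge\ Nc(J_0)-\eta_N .$$

*Proof*: Let $a=(a_1,\dots,a_m)$ and $w$ be length-$N$ sequences of positive joint probability. Given $W^N=w$, the probability that the sources receive the same labels as $a$ is

$$Q(a,w)=\sum_{a'}p(a'|w)\prod_{i}\mathbf 1\{\phi_i(a_i')=\phi_i(a_i)\}.$$

Two distinct sequences share a label under $\phi_i$ with probability at most $e^{-N\alpha_i}$. Averaging over the labels and expanding the product gives

$$\mathbb E_\phi Q(a,w)\le\sum_{a'}p(a'|w)\prod_i\big(\mathbf 1\{a_i'=a_i\}+e^{-N\alpha_i}\big)=\sum_J q_J(a,w), \tag{8}$$

where $q_J(a,w)=p(a_J|w)\prod_{i\notin J}e^{-N\alpha_i}$ and $p(a_\emptyset|w)=1$.

Now evaluate $Q$ and $q_J$ at the random sequences $(A_1^N,\dots,A_m^N,W^N)$, and let $\mathbb E$ average over these sequences. The entropy in the lemma equals $-\mathbb E\log Q$, and $-\mathbb E\log q_J=Nc(J)$. For $0<\rho\le1$,

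$$
\begin{aligned}
-\mathbb E_\phi\mathbb E\log Q
&\overset{(a)}{\ge}-\mathbb E\log\sum_J q_J
=Nc(J_0)-\mathbb E\log\Big(1+\sum_{J\ne J_0}\frac{q_J}{q_{J_0}}\Big)\\
&\overset{(b)}{\ge}Nc(J_0)-\frac1\rho\sum_{J\ne J_0}\mathbb E\Big[\Big(\frac{q_J}{q_{J_0}}\Big)^{\rho}\Big]
\overset{(c)}{=}Nc(J_0)-\frac1\rho\sum_{J\ne J_0}g_J(\rho)^N .
\end{aligned}
$$

Step (a) is Jensen's inequality for $\mathbb E_\phi$, together with (8). Step (b) uses $(1+\sum x_j)^\rho\le1+\sum x_j^\rho\le\exp(\sum x_j^\rho)$ for $x_j\ge0$. In (c), $g_J(\rho)$ denotes the value of $\mathbb E[(q_J/q_{J_0})^\rho]$ for $N=1$, and equality holds because $q_J/q_{J_0}$ is a product of $N$ i.i.d. factors.

Each $g_J$ is a finite sum of exponentials in $\rho$, with $g_J(0)=1$ and $g_J'(0)=c(J_0)-c(J)<0$ for $J\ne J_0$. A sufficiently small $\rho>0$, independent of $N$, therefore gives $g_J(\rho)<1$ for all $J\ne J_0$. ∎
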